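# An Elementary Proof of the Lossy Quantum Source Coding Theorem for Posterior Reference Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lossy compression of a finite-dimensional memoryless quantum source under the global error criterion of Atif, Sohail and Pradhan, where the permitted loss is specified by a posterior reference map. They showed that codes exist exactly when some input of this map produces the reference state of the source. The optimal rate is then the positive part of the least coherent information of such an input. We give a short, self-contained proof of this theorem. The direct part uses codewords with independent random phases, one variance computation, and the classical weak law of large numbers. It needs no decoupling theorem, smooth or Rényi entropies, typical subspaces, or auxiliary coding theorems. The main step is to write the channel output of a codeword as $KK^\dagger$ and to truncate the entries of only one of the two factors. The converse is a shortened form of the original argument.

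## I. Introduction

Quantum source coding asks how many qubits per symbol are needed to store a quantum source. When the whole block must be recovered with vanishing error, Schumacher [1] showed that the answer is the von Neumann entropy. For lossy compression with a symbol-wise distortion measure, Barnum [2] proposed coherent information as the answer, but the characterization later found by Datta, Hsieh and Wilde [3] is a regularized entanglement of purification.

Atif, Sohail and Pradhan [4] changed the formulation. They prescribe a channel from the reference of the reconstruction to the reference of the source, and ask the code to reproduce its action on the whole block. Their main theorem gives the optimal rate as a single-letter coherent information. Their direct proof applies measurement compression [5] and a classical-quantum channel code coherently. It also requires an expurgation, a Naimark extension and several choices of phases.

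The simplest earlier proof known to us is that of Atif, Pradhan and Winter [6]. They reduce achievability to *quantum soft covering*, the problem of finding a low-rank input whose channel output is close to a given one. They solve this problem by invoking the one-shot decoupling theorem [7] and the fully quantum asymptotic equipartition property [8]. He and Pradhan [9] obtain further covering bounds, also through decoupling. In these treatments the main estimate lies inside the theorems invoked. The classical soft-covering lemma, in contrast, follows from a threshold on an information density and a variance computation [10]–[12]. We show that the quantum problem admits an argument of the same kind.

**Contributions of this work:** We prove the main theorem of [4] in full (Theorem 1), in the same finite-dimensional setting and using only textbook facts. Achievability follows from a one-shot bound (Theorem 2) that involves the tail probability of one classical random variable, whose mean is the coherent information. Degenerate spectra, singular states and nonpositive coherent information need no separate treatment. The quantum-classical and classical variants in [4] are not considered here.

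The technique is as follows. We regard the image of a random codeword under the channel isometry as a matrix $K$, so that the channel output is $KK^\dagger$. We delete the entries above the threshold from the second factor only, and bound the trace norm by the sum of the lengths of the columns. Since the first factor is intact, the variance of each column is bounded by a purely classical sum. To our knowledge, this argument is new.

The other ingredients have earlier sources.

- The reduction from source coding to covering is due to [6, Lemma 24]. We prove the version that we need.
- Random-phase codewords were used for channel coding by Lloyd [13] and analyzed by Horodecki, Lloyd and Winter [14].
- Comparing the eigenvalues of two operators through a classical joint distribution is a method from quantum hypothesis testing [15], [16]. The observable behind our random variable appears in the work of Mao and Fang on quantum channel coding [17, Eq. (42) and Sec. 3.7].
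- Our truncated operator need not be positive. Regula and Tomamichel [18] also use non-positive approximations, in privacy amplification and decoupling.
- The converse follows the entropy argument of [4], with shorter first and last steps.

Section II fixes notation and lists the facts used. Section III states the problem and the results, and Section IV gives two examples. Section V contains the proof, and Section VI concludes.

## II. Preliminaries and Notations

All Hilbert spaces are finite-dimensional, and logarithms are to base two. We write $\mathcal D(\mathcal H)$ for the density operators on $\mathcal H$ and $S$ for the von Neumann entropy. The trace, Hilbert–Schmidt and Euclidean norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$.

A system $A$ has a reference $A_R$ of the same dimension. Fix $|\Gamma\rangle=\sum_i|i\rangle^{A_R}|i\rangle^A$, and use its tensor powers for blocks. The canonical purification of $\rho\in\mathcal D(\mathcal H_A)$ is
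$$|\psi_\rho\rangle=(I\otimes\sqrt\rho)|\Gamma\rangle,\qquad \Psi_\rho=|\psi_\rho\rangle\langle\psi_\rho| .$$
Its marginal on $A_R$ is the transpose $\rho^T$.

For a CPTP map $\mathcal N_W$ from $A_R$ to $B_R$, let $W:\mathcal H_{A_R}\to\mathcal H_{B_R}\otimes\mathcal H_E$ be a Stinespring isometry, and let $\mathcal N_W^c(\cdot)=\operatorname{Tr}_{B_R}W(\cdot)W^\dagger$. The coherent information of an input $\alpha$ is
$$I_c(\mathcal N_W,\alpha)=S(\mathcal N_W(\alpha))-S(\mathcal N^c_W(\alpha)),$$
and $I_c^+=\max\{I_c,0\}$.

**Definition 1 (Coherent Information Density).** Given $W$ and $\alpha\in\mathcal D(\mathcal H_{A_R})$, choose any orthonormal eigenbases of the two outputs:
$$\mathcal N_W(\alpha)=\sum_b p(b)|b\rangle\langle b|,\qquad \mathcal N^c_W(\alpha)=\sum_e q(e)|e\rangle\langle e| .$$
Then
$$P(b,e)=\langle b,e|W\alpha W^\dagger|b,e\rangle$$
is a probability distribution with marginals $p$ and $q$. On its support, define
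$$\imath(b,e)=\log\frac{q(e)}{p(b)} .$$

The random variable $\imath$ takes finitely many real values, and
$$\mathbb E_P[\imath]=-\sum_bp(b)\log p(b)+\sum_eq(e)\log q(e)=I_c(\mathcal N_W,\alpha).\tag{1}$$

### A. Useful Lemmas

We use the following textbook facts; see, for example, [19].

**(F1)** CPTP maps do not increase the trace distance between states. Matrices of equal size satisfy $\|XY^\dagger\|_1\le\|X\|_2\|Y\|_2$.

**(F2)** Suppose that unit vectors $|\psi\rangle\in\mathcal H_0\otimes\mathcal H_1$ and $|\phi\rangle\in\mathcal H_0\otimes\mathcal H_2$ have the same marginal on $\mathcal H_0$, and that $\dim\mathcal H_1\le\dim\mathcal H_2$. Then $|\phi\rangle=(I\otimes V)|\psi\rangle$ for some isometry $V:\mathcal H_1\to\mathcal H_2$.

**(F3)** Entropy is continuous, concave and subadditive, and the two marginals of a pure bipartite state have equal entropy. Every tripartite state satisfies weak monotonicity:
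$$S(C_1C_2)+S(C_2C_3)\ge S(C_1)+S(C_3).$$
States in dimension $d$ satisfy the Fannes–Audenaert inequality, which we use in the form
$$|S(\rho)-S(\sigma)|\le\tfrac12\|\rho-\sigma\|_1\log d+1 .$$

We also need the continuity of canonical purifications. It follows from the Powers–Størmer inequality [20], and versions of it appear in [5] and [4].

**Lemma 1.** *States $\rho,\sigma$ on the same space satisfy $\|\Psi_\rho-\Psi_\sigma\|_1\le2\|\rho-\sigma\|_1^{1/2}$.*

*Proof.* See the Appendix. ∎

## III. Main Results

### A. Lossy Quantum Source Coding

The next three definitions describe the problem posed in [4].

**Definition 2 (Quantum Source Coding Setup).** A setup $(\rho^B,\mathcal H_A,\mathcal N_W)$ consists of a source $\rho^B\in\mathcal D(\mathcal H_B)$, a reconstruction space $\mathcal H_A$, and a CPTP map $\mathcal N_W$ from $A_R$ to $B_R$, called the posterior reference map. We put $\rho^{B_R}=(\rho^B)^T$ and
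$$\mathcal S=\{\alpha\in\mathcal D(\mathcal H_{A_R}):\ \mathcal N_W(\alpha)=\rho^{B_R}\}.$$
The set $\mathcal S$ is compact.

**Definition 3 (Lossy Quantum Compression Protocol).** An $(n,\Theta)$ protocol is a pair of CPTP maps, an encoder $\mathcal N_{\mathcal E}$ from $B^n$ to $M$ and a decoder $\mathcal N_{\mathcal D}$ from $M$ to $A^n$, where $\dim\mathcal H_M=\Theta$. It produces the state
$$\omega^{B_R^nA^n}=\big(\mathrm{id}\otimes(\mathcal N_{\mathcal D}\circ\mathcal N_{\mathcal E})\big)(\Psi_\rho^{\otimes n}).$$
With $\Psi_\omega$ the canonical purification of $\omega^{A^n}$, the error of the protocol is
$$\Xi=\big\|\omega^{B_R^nA^n}-(\mathcal N_W^{\otimes n}\otimes\mathrm{id})(\Psi_\omega)\big\|_1 .$$

**Definition 4 (Achievability).** A rate $R$ is achievable if, for each $\epsilon>0$ and each sufficiently large $n$, some $(n,\Theta)$ protocol has $\frac1n\log\Theta\le R+\epsilon$ and $\Xi\le\epsilon$.

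**Theorem 1 (Lossy Quantum Compression Theorem [4, Theorem 1]).** *For a finite-dimensional setup $(\rho^B,\mathcal H_A,\mathcal N_W)$, a rate $R$ is achievable if and only if $\mathcal S\neq\emptyset$ and*
$$R\ge\min_{\alpha\in\mathcal S}I_c^+(\mathcal N_W,\alpha).$$

*Proof.* Section V-B proves achievability, and Section V-C proves the converse. ∎

### B. A One-Shot Bound

**Theorem 2 (One-Shot Covering and Compression).** *Consider a finite-dimensional setup and a state $\alpha\in\mathcal S$, with $P$ and $\imath$ as in Definition 1. For an integer $\Theta\ge1$ and a real $\gamma>0$, put*
$$t=P\{\imath>\log\gamma\},\qquad \delta=\sqrt{\gamma/\Theta}+2\sqrt t .$$

*(i) Some $\sigma\in\mathcal D(\mathcal H_{A_R})$ of rank at most $\Theta$ satisfies $\|\mathcal N_W(\sigma)-\rho^{B_R}\|_1\le\delta$.*

*(ii) Some $(1,\Theta')$ protocol with $\Theta'\le\Theta$ has error $\Xi\le5\delta^{1/4}$.*

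*Proof.* See parts 1)–4) of Section V-B. ∎

**Remark 1 (Comparison with decoupling proofs).** A complete proof along the lines of [6] needs the second moments of a random unitary, a weighted Hilbert–Schmidt estimate, smoothing of the conditional min-entropy, and the quantum asymptotic equipartition property. One can replace smooth entropies by typical projectors and the associated disturbance estimates, as in [21], or by norm interpolation and Rényi entropies, as in [22]. Here all of that work is done by displays (4)–(6) and the classical law of large numbers.

**Remark 2 (Size of the error).** Our aim is a short proof, and the bounds are not optimized. In particular, [6, Lemma 24] states a conversion from covering to compression that loses a square root, where Theorem 2(ii) loses a fourth root. This has no effect on Theorem 1.

## IV. Illustrative Examples

**Example 1 (Completely Dephasing Channel).** Let $W|a\rangle=|a\rangle|a\rangle$ and $\alpha=\rho^{B_R}=\sum_a\lambda_a|a\rangle\langle a|$. In the standard bases, $P$ is supported on $b=e$ and $p=q$. Hence $\imath=0$, and the optimal rate is zero. Indeed, any single vector $\sum_az_a\sqrt{\lambda_a}|a\rangle$ with $|z_a|=1$ has output exactly $\rho^{B_R}$. Our proof uses vectors of this form for every channel.

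**Example 2 (Pauli Channels).** Let $\rho^B=I/2$, and let $\mathcal N_W$ apply the Pauli matrix $U_e$ with probability $r_e$, so that $W=\sum_{e=0}^3\sqrt{r_e}\,U_e\otimes|e\rangle$. For $\alpha=I/2$ we have $p(b)=1/2$, $q(e)=r_e$ and $\imath=1+\log r_e$. The rate $\max\{0,1+\sum_er_e\log r_e\}$ is therefore achievable. It is optimal whenever $\mathcal N_W$ is injective, since then $\mathcal S=\{I/2\}$. This recovers the bit-flip and depolarizing rates computed in [4].

## V. Proof of Theorem 1

### A. Achievability Proof Overview

We first work with a single copy and prove Theorem 2. The state $\sigma$ is the uniform mixture of $\Theta$ independent random-phase vectors. The output of each vector splits into a term of small expected norm and a term of controlled variance, and averaging reduces that variance by the factor $\Theta$. Next, (F2) gives a protocol with zero error for the source whose reference state is $\mathcal N_W(\sigma)$. By Lemma 1, the same protocol works for the true source. The block length enters only in the last step.

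### B. Proof of Achievability

#### 1) Defining the Ensemble

Let $\alpha=\sum_a\lambda_a|a\rangle\langle a|$ be a spectral decomposition. For each $a$, define a matrix $K_a$, with rows indexed by $b$ and columns by $e$, by
$$K_a(b,e)=\sqrt{\lambda_a}\,\langle b,e|W|a\rangle .$$
Then
$$\sum_a|K_a(b,e)|^2=P(b,e),\qquad \sum_aK_a^\dagger K_a=\operatorname{diag}(q).\tag{2}$$
The second identity holds because the $(e,e')$ entry of the sum is $\langle e'|\mathcal N^c_W(\alpha)|e\rangle$.

Let the $z_a$ be independent and uniform on the complex unit circle, and put
$$|x\rangle=\sum_az_a\sqrt{\lambda_a}\,|a\rangle,\qquad K=\sum_az_aK_a .$$
Then $|x\rangle$ is a unit vector, $\mathbb E|x\rangle\langle x|=\alpha$, and $K(b,e)=\langle b,e|W|x\rangle$. Consequently
$$\mathcal N_W(|x\rangle\langle x|)=KK^\dagger,\qquad \|K\|_2=1,\qquad \mathbb E|K(b,e)|^2=P(b,e).\tag{3}$$

#### 2) Random Coding

**Step 1: Truncating one factor.** Obtain $L_a$ from $K_a$ by setting to zero every entry $(b,e)$ with $q(e)>\gamma p(b)$, and let $L=\sum_az_aL_a$. Write
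$$KK^\dagger=X+Y,\qquad X=KL^\dagger,\qquad Y=K(K-L)^\dagger .$$
The matrix $K-L$ consists of the deleted entries of $K$. By (F1) and (3),
$$\mathbb E\|Y\|_1\le\mathbb E\|K-L\|_2\le\big(\mathbb E\|K-L\|_2^2\big)^{1/2}=\sqrt t .\tag{4}$$

**Step 2: The variance of a column.** Since $|z_a|=1$,
$$X-\mathbb EX=\sum_{a\ne a'}z_a\bar z_{a'}\,K_aL_{a'}^\dagger .$$
The random variables $z_a\bar z_{a'}$, indexed by ordered pairs $a\neq a'$, are distinct characters of the torus, so they are orthonormal. For each $b$,
$$
\begin{aligned}
\mathbb E\big\|(X-\mathbb EX)|b\rangle\big\|^2
&=\sum_{a\ne a'}\big\|K_aL_{a'}^\dagger|b\rangle\big\|^2\\
&\overset{(a)}{\le}\sum_{a'}\langle b|L_{a'}\operatorname{diag}(q)L_{a'}^\dagger|b\rangle\\
&\overset{(b)}{=}\sum_{e:\ q(e)\le\gamma p(b)}q(e)P(b,e)\ \overset{(c)}{\le}\ \gamma\,p(b)^2 .
\end{aligned}\tag{5}
$$
In (a) we add the terms $a=a'$ and use the second identity in (2). Step (b) uses the first identity in (2), and (c) uses $\sum_eP(b,e)=p(b)$.

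**Step 3: Averaging.** Take independent copies $|x_1\rangle,\dots,|x_\Theta\rangle$ of $|x\rangle$, and let
$$\sigma=\frac1\Theta\sum_{m=1}^\Theta|x_m\rangle\langle x_m| .$$
This is a state of rank at most $\Theta$. Let $\hat X$ and $\hat Y$ be the averages of the corresponding copies of $X$ and $Y$. Then $\mathcal N_W(\sigma)=\hat X+\hat Y$ and $\rho^{B_R}=\mathcal N_W(\alpha)=\mathbb EX+\mathbb EY$.

By independence, (5) gives $\mathbb E\|(\hat X-\mathbb EX)|b\rangle\|^2\le\gamma p(b)^2/\Theta$. Every operator $Z=\sum_bZ|b\rangle\langle b|$ satisfies $\|Z\|_1\le\sum_b\|Z|b\rangle\|$ by the triangle inequality. Together with (4), this yields
$$
\begin{aligned}
\mathbb E\|\mathcal N_W(\sigma)-\rho^{B_R}\|_1
&\le\sum_b\mathbb E\big\|(\hat X-\mathbb EX)|b\rangle\big\|+2\,\mathbb E\|Y\|_1\\
&\le\sqrt{\gamma/\Theta}\,\sum_bp(b)+2\sqrt t=\delta .
\end{aligned}\tag{6}
$$
Some realization of $\sigma$ therefore satisfies Theorem 2(i). Fix it.

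#### 3) Encoding and Decoding Maps

Put $\xi=\sigma^T\in\mathcal D(\mathcal H_A)$ and $\tau=\mathcal N_W(\sigma)^T\in\mathcal D(\mathcal H_B)$. Transposition preserves the trace norm, so $\|\tau-\rho^B\|_1\le\delta$. Let $\mathcal H_M\subseteq\mathcal H_A$ be the support of $\xi$, which has dimension $\Theta'\le\Theta$. If necessary, embed $\mathcal H_E$ in a larger space so that $\dim\mathcal H_E\ge\dim\mathcal H_B$.

The vectors
$$|\psi_\tau\rangle\in\mathcal H_{B_R}\otimes\mathcal H_B\qquad\text{and}\qquad(W\otimes I)|\psi_\xi\rangle\in\mathcal H_{B_R}\otimes\mathcal H_E\otimes\mathcal H_M$$
both have marginal $\mathcal N_W(\sigma)$ on $B_R$. By (F2), there is an isometry $V:\mathcal H_B\to\mathcal H_E\otimes\mathcal H_M$ with
$$(I\otimes V)|\psi_\tau\rangle=(W\otimes I)|\psi_\xi\rangle .\tag{7}$$
The encoder applies $V$ and discards $E$. The decoder is the inclusion of $\mathcal H_M$ in $\mathcal H_A$.

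#### 4) Trace Distance

The protocol maps $\Psi_\rho$ to $\omega^{B_RA}$. By (7), it maps $\Psi_\tau$ to $\zeta=(\mathcal N_W\otimes\mathrm{id})(\Psi_\xi)$. Hence (F1) and Lemma 1 give
$$\|\omega^{B_RA}-\zeta\|_1\le\|\Psi_\rho-\Psi_\tau\|_1\le2\delta^{1/2}.$$
Tracing out $B_R$ gives $\|\omega^A-\xi\|_1\le2\delta^{1/2}$. Using (F1) and Lemma 1 once more,
$$\|\zeta-(\mathcal N_W\otimes\mathrm{id})(\Psi_\omega)\|_1\le\|\Psi_\xi-\Psi_\omega\|_1\le2\sqrt2\,\delta^{1/4}.$$
Thus $\Xi\le2\delta^{1/2}+2\sqrt2\,\delta^{1/4}$, which is at most $5\delta^{1/4}$ when $\delta\le1$. When $\delta>1$, the claimed bound follows from $\Xi\le2$. This proves Theorem 2.

#### 5) The Memoryless Source

Let $\alpha\in\mathcal S$, $R\ge I_c^+(\mathcal N_W,\alpha)$ and $\epsilon>0$. Apply Theorem 2 to the $n$-fold tensor power of the setup, with input $\alpha^{\otimes n}$, isometry $W^{\otimes n}$, product eigenbases, and
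$$\Theta=\lfloor2^{n(R+\epsilon)}\rfloor,\qquad\gamma=2^{n(R+\epsilon/2)} .$$
Since $R\ge0$, we have $\Theta\ge\frac12\,2^{n(R+\epsilon)}$, and so $\gamma/\Theta\to0$.

The distribution in Definition 1 is now $P^n$, and the density is a sum $\imath_1+\dots+\imath_n$ of independent copies of $\imath$. By (1), each copy has mean at most $R$. The weak law of large numbers gives
$$t=P^n\{\imath_1+\dots+\imath_n>n(R+\epsilon/2)\}\to0 .$$
Hence $\delta\to0$. For all sufficiently large $n$, Theorem 2(ii) supplies an $(n,\Theta')$ protocol with $\frac1n\log\Theta'\le R+\epsilon$ and $\Xi\le\epsilon$. So $R$ is achievable. ∎

### C. Proof of Converse

Let $R$ be achievable. Every protocol has $\Theta\ge1$, so $R\ge0$. Fix $\epsilon>0$, and take an $(n,\Theta)$ protocol with $n\ge1/\epsilon$, $\frac1n\log\Theta\le R+\epsilon$ and $\Xi\le\epsilon$.

**Step 1: The dimension bound.** Dilate the decoder to an isometry from $M$ to $A^nG$. The resulting extension of $\omega$ has $S(A^nG)=S(M)\le\log\Theta$. Weak monotonicity for the systems $B_R^n,A^n,G$ gives
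$$S(B_R^nA^n)_\omega+\log\Theta\ \ge\ S(B_R^n)_\omega+S(G)_\omega\ \ge\ nS(\rho^{B_R}).\tag{8}$$

**Step 2: Reduction to a single letter.** Let $|\upsilon\rangle=(W^{\otimes n}\otimes I)|\psi_\omega\rangle$, a pure state on $B_R^nE^nA^n$. The error criterion reads
$$\|\omega^{B_R^nA^n}-\upsilon^{B_R^nA^n}\|_1\le\epsilon.\tag{9}$$
Let $\alpha_j$ be the marginal of $\Psi_\omega$ on the $j$th copy of $A_R$, and put $\bar\alpha_\epsilon=\frac1n\sum_j\alpha_j$. Purity, subadditivity and concavity give
$$S(B_R^nA^n)_\upsilon=S(E^n)_\upsilon\le\sum_jS(\mathcal N_W^c(\alpha_j))\le nS(\mathcal N_W^c(\bar\alpha_\epsilon)).$$
Put $d=\dim\mathcal H_A\cdot\dim\mathcal H_B$. By (9) and the Fannes–Audenaert inequality,
$$S(B_R^nA^n)_\omega\le S(B_R^nA^n)_\upsilon+n\epsilon\log d+1 .$$
Substituting these two bounds into (8) and dividing by $n$, we obtain
$$R\ge S(\rho^{B_R})-S(\mathcal N_W^c(\bar\alpha_\epsilon))-\epsilon(2+\log d).\tag{10}$$
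Restricting (9) to the $j$th copy of $B_R$ gives $\|\rho^{B_R}-\mathcal N_W(\alpha_j)\|_1\le\epsilon$. Averaging over $j$,
$$\|\rho^{B_R}-\mathcal N_W(\bar\alpha_\epsilon)\|_1\le\epsilon.\tag{11}$$

**Step 3: Passing to the limit.** Since $\mathcal D(\mathcal H_{A_R})$ is compact, $\bar\alpha_\epsilon$ converges to a state $\alpha$ along some sequence $\epsilon\to0$. By (11), $\alpha\in\mathcal S$, so $\mathcal S$ is nonempty. By (10) and the continuity of entropy, $R\ge I_c(\mathcal N_W,\alpha)$. Together with $R\ge0$, this gives $R\ge I_c^+(\mathcal N_W,\alpha)$ and completes the proof of Theorem 1. ∎

## VI. Conclusion

We have proved the lossy quantum compression theorem of [4], for all finite-dimensional sources and posterior reference maps, by the threshold-and-variance method of classical soft covering. Truncating only one factor of $KK^\dagger$ keeps the identity $\sum_aK_a^\dagger K_a=\operatorname{diag}(q)$ available in the variance computation. The coding error is then controlled by the tail of a sum of independent real random variables, each with mean equal to the coherent information.

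## Appendix: Proof of Lemma 1

We include the standard argument for the Powers–Størmer inequality [20]. Put $D_\pm=\sqrt\rho\pm\sqrt\sigma$. Then $-D_+\le D_-\le D_+$ and $\rho-\sigma=\frac12(D_+D_-+D_-D_+)$. Let $\{|j\rangle\}$ be an orthonormal eigenbasis of $D_-$, with eigenvalues $\mu_j$. We have
$$\|\rho-\sigma\|_1\ge\sum_j|\langle j|(\rho-\sigma)|j\rangle|=\sum_j|\mu_j|\,\langle j|D_+|j\rangle\ge\sum_j\mu_j^2=\big\||\psi_\rho\rangle-|\psi_\sigma\rangle\big\|^2 .$$
For unit vectors $u,v$, the identity $uu^\dagger-vv^\dagger=u(u-v)^\dagger+(u-v)v^\dagger$ gives $\|uu^\dagger-vv^\dagger\|_1\le2\|u-v\|$. The two inequalities prove the lemma. ∎
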